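# CP Factor Model with Arbitrary Noise Covariance: Trading Computation for Sample Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** The CP factor model for tensor time series allows the noise to have any contemporaneous covariance. Existing estimators do not adapt to a general covariance, and whitening requires more observations than the tensor has entries. We propose a family of estimators indexed by a level $\ell$. For tensors of size $d_1\times\cdots\times d_K$ with $d$ entries, level $\ell$ takes time $d^{O(\ell)}$ and reduces the effective dimension from $d$ to $D_\ell=\ell\prod_k(1+d_k/\ell)$. From $T$ observations it learns filters that extract the factors as well as the best rank-one filters, up to an error of order $\sqrt{D_\ell/T}$. The noise covariance is unknown and may be singular or arbitrarily large, and the bound has no logarithmic factor. In particular, $T=\varepsilon d$ observations suffice in polynomial time for every fixed $\varepsilon>0$. A parallel bound holds for the loading space in any Mahalanobis metric. Reductions from planted multilinear systems, supported by a low-degree lower bound, indicate that $D_\ell$ cannot be improved, even for matrix time series.

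## 1 Introduction

Trade flows, traffic counts and brain images are recorded as arrays that evolve over time. One array often has more entries than there are observation periods, and factor models are the usual means of reducing the dimension (Lam and Yao, 2012; Chen, Yang and Zhang, 2022). Han, Yang, Zhang and Chen (2024) introduced the CP factor model

$$\mathcal X_t=\sum_{i=1}^r w_if_{it}\,a_{i1}\otimes\cdots\otimes a_{iK}+\mathcal E_t,\qquad t=1,\dots,T.\tag{1}$$

Here $a_{ik}\in\mathbb R^{d_k}$ are unit loading vectors and $f_{it}$ are serially correlated factors. The noise is white in time, but its $d=d_1\cdots d_K$ entries may have any covariance $\Sigma$.

Their estimator, HOPE, leaves two questions open. The first concerns weak factors. Its final error involves only $d_{\max}=\max_kd_k$, but its initialization needs a signal strength of order $\|\Sigma\|\sqrt{d/T}$, as if the array were a vector. Han et al. close by asking whether higher cross moments can be used efficiently.

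The second question concerns $\Sigma$. HOPE estimates each factor by contracting $\mathcal X_t$ with a rank-one tensor, which we call a filter. The filter is computed from the loadings alone, so it can be swamped by noise that another rank-one filter would cancel. Later work has weakened the conditions on loadings and factors and added inference (Chang et al., 2023, 2026; Chen, Han and Yu, 2026), but does not adapt to a general $\Sigma$. The canonical analysis of Box and Tiao (1977) does adapt, by maximizing the sample autocorrelation of the filtered series. It breaks down for $T\le d$, where some filter typically reproduces any prescribed series.

This paper answers both questions in terms of one quantity,

$$D_\ell=\ell\prod_{k=1}^K\Big(1+\frac{d_k}{\ell}\Big).\tag{2}$$

It is of order $d/\ell^{K-1}$ for $\ell\le d_{\min}=\min_kd_k$, and of order $d_{\max}$ for $\ell\asymp d_{\max}$. We propose lifted canonical analysis (LCA), a sum-of-squares relaxation at level $\ell$ of the Box–Tiao problem over CP filters. We prove three results.

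1. For every unknown $\Sigma$, the root mean squared error of the LCA filters on new data exceeds that of the best rank-one filters by $O(\sqrt{D_\ell/T})$.
2. For every known $\Psi\succeq\Sigma$, LCA estimates the loading space in the metric $\Psi^{-1}$ at the rate of a vector factor model of dimension $D_\ell$.
3. An estimator with a smaller effective dimension in either problem would detect a planted solution of a random multilinear system, in a range where polynomials of degree $2\ell$ provably cannot.

Trade-offs between running time and signal strength are known for tensor PCA with independent noise entries (Bhattiprolu, Guruswami and Lee, 2017; Raghavendra, Rao and Schramm, 2017; Wein, El Alaoui and Moore, 2019; Hastings, 2020). Kothari and Xu (2025) removed the logarithmic loss in that setting. Guruswami, Kothari and Manohar (2022) treated arbitrary collections of Boolean monomials with random signs. Hsieh and Kothari (2022) found the analogue of $D_\ell$ as the number of random polynomial equations whose exact solvability can be refuted.

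These results do not cover our problem. After whitening by an unknown covariance, the rank-one tensors are replaced by an arbitrary and unknown linear image of them. Our main technical result, Proposition 1, shows that the sharp trade-off holds for every such image.

Section 2 states the estimation problem and Section 3 gives the procedure. Section 4 contains the upper and lower bounds, and Section 5 discusses their limits. Proofs are in the appendix.

### 1.1 Notations and preliminaries

Tensors are identified with their vectorizations. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $A^+$ for the pseudo-inverse. A standard Gaussian matrix has independent $N(0,1)$ entries. The order $K\ge2$ and the rank $r$ are fixed, $\ell\ge2$ is even, and $D=D_\ell$. Constants $C,c$ may depend on $K$, $r$ and the numbers $\rho,\kappa$ introduced below, and on nothing else.

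## 2 A CP factor model with arbitrary noise covariance

We condition on the factor path, which we take to have rank $r$. Put $a_i=a_{i1}\otimes\cdots\otimes a_{iK}$. After an invertible change of factor coordinates, (1) becomes

$$x_t=Mf_t+e_t,\qquad F^\top F=TI_r,$$

where $F$ has rows $f_t^\top$ and the columns of $M$ span the same space as $a_1,\dots,a_r$.

Let $X$ have rows $x_t^\top$. Fix a lag $h\ge1$ and define $S_{st}=\frac12\mathbf 1\{|s-t|=h\}$, so that $\|S\|\le1$ and $\operatorname{tr}S=0$. The sample moments and their conditional means are

$$\widehat\Gamma_0=X^\top X/T,\quad \widehat\Gamma_h=X^\top SX/T,\qquad \Gamma_0=MM^\top+\Sigma,\quad \Gamma_h=MRM^\top,$$

where $R=F^\top SF/T$ is the symmetrized autocorrelation matrix of the factors.

A set of filters is a matrix $B\in\mathbb R^{d\times r}$. We evaluate it on a new observation $x=Mf+e$, with $\mathbb Eff^\top=I_r$ and independent noise of covariance $\Sigma$:

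$$\mathcal L(B)=\min_{L\in\mathbb R^{r\times r}}\mathbb E\big\|R^{1/2}(f-LB^\top x)\big\|^2=\operatorname{tr}R-\operatorname{tr}\big\{(B^\top\Gamma_0B)^+B^\top\Gamma_hB\big\}.\tag{3}$$

This is the mean squared error for the factors, weighted by their autocorrelations. For $r=1$ it equals $R\{1-\operatorname{corr}^2(B^\top x,f)\}$. Our benchmark is

$$\mathcal L^*=\inf\{\mathcal L(B):\text{every column of $B$ is a rank-one tensor}\}.$$

**Remark 1 (Comparison with filters built from the loadings).** The HOPE filters have rank one, so their loss is at least $\mathcal L^*$ even when the loadings are known. The same holds for least squares on $a_1,\dots,a_r$, with or without Kronecker product weights. The difference can be extreme. In the model used to prove Theorem 3(i), $\mathcal L^*=0$, while the output of the ideal HOPE filter is almost pure noise.

## 3 Estimation procedures

Let $B(\theta)$ be the $d\times r$ matrix with columns $b_j=\sum_{i=1}^r\theta_{ij1}\otimes\cdots\otimes\theta_{ijK}$, where the vectors $\theta_{ijk}\in\mathbb R^{d_k}$ are unknowns. For $(A_0,A_1)=(\widehat\Gamma_0,\widehat\Gamma_h)$, canonical analysis over CP filters is the nonconvex problem

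$$\text{maximize }\operatorname{tr}(B^\top A_1B)\quad\text{subject to }B^\top A_0B=I_r,\ B=B(\theta).\tag{4}$$

We relax it by the method of Parrilo (2000) and Lasserre (2001), in the language of Barak, Kelner and Steurer (2014). A *pseudo-expectation* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2K(\ell+1)$ that satisfies $\tilde{\mathbb E}1=1$ and is nonnegative on squares. Evaluation at a point is an example.

---

**Algorithm 1: Lifted canonical analysis (LCA)**

**Input:** symmetric matrices $A_0\succeq0$ and $A_1$, the rank $r$, the level $\ell$, and the tolerance $1/T$.

1. Call a number $\alpha$ feasible if some pseudo-expectation in $\theta$ satisfies
$$\tilde{\mathbb E}\{p\,(B^\top A_0B-I_r)\}=0,\qquad \tilde{\mathbb E}\{s^2(\operatorname{tr}B^\top A_1B-\alpha)\}\ge0\tag{5}$$
for all polynomials $p,s$ with $\deg p\le2K\ell$ and $\deg s\le K\ell$. By bisection, find a feasible $\alpha$ within the tolerance of the supremum, together with its $\tilde{\mathbb E}$.
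2. Compute $\Pi=\tilde{\mathbb E}BB^\top$.
3. Let $V$ contain the top $r$ eigenvectors of $\Pi^{1/2}A_1\Pi^{1/2}$.

**Output:** $\widehat B=\Pi^{1/2}V$.

---

The output consists of ordinary linear filters, which need not have low CP rank.

**Remark 2 (Running time).** Condition (5) is a semidefinite program of size $\exp\{C\ell\log(e+d_{\max}/\ell)\}$. As is customary, we count such a program as solvable in time polynomial in its size, and we do not analyze bit complexity.

The relaxation is accurate because of a dimension count. Let $\vartheta=(\vartheta_1,\dots,\vartheta_K)$ with $\vartheta_k\in\mathbb R^{2rd_k}$. Call a vector-valued map of $\vartheta$ *multilinear* if it is linear in each block. The basic example is the general tensor of CP rank $2r$,

$$b(\vartheta)=\sum_{i=1}^{2r}\vartheta_{i1}\otimes\cdots\otimes\vartheta_{iK}.\tag{6}$$

For a multilinear map $z$, the powers $z(\vartheta)^{\otimes\ell}$ span a space of dimension at most $\prod_k\binom{2rd_k+\ell}{\ell}$. This count is unchanged when $z$ is multiplied by any matrix, such as $\Sigma^{1/2}$. The relaxation sees the $\ell$th tensor powers of the sample moments only through this space.

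To state the consequence, put $[u]_\ell=(\tilde{\mathbb E}u^\ell)^{1/\ell}$ for a polynomial $u$ of degree at most $2K$.

**Proposition 1.** *Let $u$ and $z$ be any multilinear maps, and let $G$ be a standard Gaussian matrix of matching size. There is a random variable $\xi\ge0$ with $(\mathbb E\xi^D)^{1/D}\le C\sqrt D$ such that, for all pseudo-expectations simultaneously,*

$$[u^\top Gz]_\ell\le\xi\,\big[\|u\|^2+\|z\|^2\big]_\ell .$$

*The constant does not depend on the maps or on the dimensions of their ranges.*

**Remark 3 (Origin of the tools).** Bounding a maximum through the dimension of a span of tensor powers goes back to Barvinok (2002); see also Diakonikolas and Kane (2020). Raising a random form to a power is the method of Bhattiprolu et al. (2017) and Raghavendra et al. (2017). Our proof represents Gaussian matrices by creation and annihilation operators, a viewpoint developed for matrix concentration by Bandeira et al. (2026). The step that handles arbitrary maps without a logarithm is inequality (10).

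## 4 Theoretical Properties

We use two assumptions.

**Assumption 1.** Given the factors, the $e_t$ are i.i.d. $N(0,\Sigma)$, where $\Sigma$ is any positive semidefinite matrix.

**Assumption 2.** The tensors $a_1,\dots,a_r$ are linearly independent, and $R\succeq\rho I_r$ for some $\rho>0$.

Assumption 1 places no bound on $\Sigma$. Assumption 2 asks that the factors be positively autocorrelated. It requires no stationarity, eigengap or incoherence, and the factors may be correlated with each other.

The first theorem concerns the factors.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and run Algorithm 1 with $(A_0,A_1)=(\widehat\Gamma_0,\widehat\Gamma_h)$. With probability at least $1-6e^{-D_\ell}$,*

$$\sqrt{\mathcal L(\widehat B)}\le\sqrt{\mathcal L^*}+C\sqrt{\frac{D_\ell}{T}}.\tag{7}$$

The constant does not depend on $\Sigma$, the loadings or the signal strengths.

**Remark 4 (Sample size).** Fix $\varepsilon>0$ and suppose $T\ge\varepsilon d$. When $d_{\min}$ is large, a constant level makes the last term of (7) smaller than $\varepsilon$. Thus $T=d$ is not a barrier to adapting to $\Sigma$ in polynomial time. With equal mode sizes $p$ and $\ell=p^\delta$, $0<\delta\le1$, the requirement is $T\gg p^{K-\delta(K-1)}$.

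Next we consider the loadings. Let $\Psi$ be a known positive definite matrix with $\Sigma\preceq\Psi$. Let $P$ and $\widehat P$ be the orthogonal projectors onto the column spaces of $\Psi^{-1/2}M$ and $\Psi^{-1/2}\widehat B$. For $\Psi=\Sigma$, their distance measures the error in each direction against the noise in that direction.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold and the eigenvalues of $M^\top\Psi^{-1}M$ lie in $[\lambda,\kappa\lambda]$. Run Algorithm 1 with $A_0=\Psi^{-1}$ and $A_1=\Psi^{-1}\widehat\Gamma_h\Psi^{-1}$. With probability at least $1-6e^{-D_\ell}$,*

$$\|\widehat P-P\|\le C\left(\sqrt{\frac{D_\ell}{\lambda T}}+\frac1\lambda\sqrt{\frac{D_\ell}{T}}\right).\tag{8}$$

**Remark 5 (Comparison with HOPE).** The setting of Han et al. (2024) is $\Psi=\sigma^2I$. The noise term of their initial estimator has the form (8) with $d$ in place of $D_\ell$. Their refined rate has $d_{\max}$ in place of $D_\ell$, and it applies once the initial estimator is accurate. In that setting, Theorem 2 lowers the signal strength needed for consistent estimation of the loading space, as the literature on tensor PCA would suggest. Its further content is that the constant is the same for every $\Psi$.

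We now turn to lower bounds. They are based on the following testing problem.

**Planted system problem.** We observe $\Phi\in\mathbb R^{N\times d}$. Under $H_0$ it is standard Gaussian. Under $H_1$ its rows are i.i.d. $N(0,I-\beta\beta^\top)$, where $\beta=\beta_1\otimes\cdots\otimes\beta_K$ is formed from independent uniform unit vectors.

Under $H_1$, the $N$ multilinear equations $\Phi\beta=0$ have a planted solution. This is a homogeneous version of the problem of Hsieh and Kothari (2022). It is also the negatively spiked Wishart model of Bandeira, Kunisky and Wein (2020) with a rank-one tensor as the spike. Kelner et al. (2024) and Buhai, Ding and Tiegel (2024) used sparse negative spikes in a similar way for regression.

**Theorem 3.** *Let $r=1$, and let $f_t$ be a stationary Gaussian AR(1) process with coefficient $1/2$ and unit variance. There are constants $c>0$ and $N_0$ such that, for $N\ge N_0$, either of the following estimators yields a test for the planted system problem with both error probabilities at most $0.2$. The test calls the estimator once and otherwise runs in polynomial time.*

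*(i) An estimator $\widehat b$ that, whenever a rank-one filter recovers the factor without error, satisfies with probability at least $0.9$*

$$1-\operatorname{corr}^2(\widehat b^\top x,f)\le c\min(1,N/T).$$

*(ii) An estimator of $a_1$ that is given $\Psi=\Sigma\succ0$ and, whenever $w_1^2a_1^\top\Sigma^{-1}a_1\in[\lambda,2\lambda]$, satisfies with probability at least $0.9$*

$$\|\widehat P-P\|\le c\min\left(1,\ \sqrt{\frac N{\lambda T}}+\frac1\lambda\sqrt{\frac NT}\right).$$

**Proposition 2.** *Let $0<\delta\le1$.*

*(i) If $\ell\le d_{\min}$ and $N+2\ell\le2^{-K}\delta D_\ell$, every polynomial $p(\Phi)$ of degree at most $2\ell$ satisfies $(\mathbb E_1p-\mathbb E_0p)^2\le\delta\operatorname{Var}_0p$.*

*(ii) If $N+2\le\delta d_{\max}/2$, the two hypotheses are within total variation distance $\sqrt\delta/2$.*

**Remark 6 (Optimality).** By Theorem 3 and Proposition 2(ii), the bounds (7) and (8) at $\ell\asymp d_{\max}$ cannot be improved in order by any estimator. For smaller $\ell$, optimality is conditional. The low-degree heuristic (Wein, 2025) and Proposition 2(i) predict that no algorithm with running time $\exp(\ell/\operatorname{polylog}d)$ solves the planted system problem when $N\ll D_\ell$. We do not prove this prediction. If it holds, no such algorithm can replace $D_\ell$ in (7) or (8) by a quantity of smaller order. For $p\times p$ matrix series, the effective dimension in polynomial time would then be $p^{2-o(1)}$, against $p$ without computational limits. This gap would persist for strong factors and large samples.

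## 5 Discussion

Under arbitrary noise covariance, the CP structure retains its full statistical value, and $D_\ell$ measures how much of that value a given amount of computation secures. The higher moments that achieve this are tensor powers of the sample second moments. Unlike higher cumulants, they remain informative for Gaussian factors.

The results are theoretical, since the programs are too large to solve at realistic dimensions. We have assumed Gaussian noise and fixed $K$ and $r$, and we estimate the factor and loading spaces rather than individual components. Non-Gaussian noise would require a new argument for $\widehat\Gamma_0$, because Lemma 2 uses rotation invariance.

## References

Bandeira, A. S., Kunisky, D., Nizić-Nikolac, P., Pesenti, L. and Wang, R. (2026). Matrix concentration and equivalent operators on Fock spaces. arXiv:2610.01982.

Bandeira, A. S., Kunisky, D. and Wein, A. S. (2020). Computational hardness of certifying bounds on constrained PCA problems. *ITCS*.

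Barak, B., Kelner, J. and Steurer, D. (2014). Rounding sum-of-squares relaxations. *STOC*.

Barvinok, A. (2002). Estimating $L^\infty$ norms by $L^{2k}$ norms for functions on orbits. *Found. Comput. Math.* 2.

Bhattiprolu, V., Guruswami, V. and Lee, E. (2017). Sum-of-squares certificates for maxima of random tensors on the sphere. *APPROX/RANDOM*.

Box, G. E. P. and Tiao, G. C. (1977). A canonical analysis of multiple time series. *Biometrika* 64.

Buhai, R.-D., Ding, J. and Tiegel, S. (2024). Computational-statistical gaps for improper learning in sparse linear regression. *COLT*.

Chang, J., He, J., Yang, L. and Yao, Q. (2023). Modelling matrix time series via a tensor CP-decomposition. *JRSS B* 85.

Chang, J., Huang, G., Yao, Q. and Yu, L. (2026). CP-factorization for high dimensional tensor time series and double projection iterations. arXiv:2606.08560.

Chen, B., Han, Y. and Yu, Q. (2026). Estimation and inference for CP tensor factor models. *J. Econometrics*.

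Chen, R., Yang, D. and Zhang, C.-H. (2022). Factor models for high-dimensional tensor time series. *JASA* 117.

Diakonikolas, I. and Kane, D. (2020). Small covers for near-zero sets of polynomials and learning latent variable models. *FOCS*.

Guruswami, V., Kothari, P. K. and Manohar, P. (2022). Algorithms and certificates for Boolean CSP refutation: smoothed is no harder than random. *STOC*.

Han, Y., Yang, D., Zhang, C.-H. and Chen, R. (2024). CP factor model for dynamic tensors. *JRSS B* 86. arXiv:2110.15517.

Hastings, M. B. (2020). Classical and quantum algorithms for tensor principal component analysis. *Quantum* 4.

Hsieh, J.-T. and Kothari, P. K. (2022). Algorithmic thresholds for refuting random polynomial systems. *SODA*.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kelner, J., Koehler, F., Meka, R. and Rohatgi, D. (2024). Lasso with latents: efficient estimation, covariate rescaling, and computational-statistical gaps. *COLT*.

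Kothari, P. K. and Xu, J. (2025). Smooth trade-off for tensor PCA via sharp bounds for Kikuchi matrices. arXiv:2510.03061.

Lam, C. and Yao, Q. (2012). Factor modeling for high-dimensional time series: inference for the number of factors. *Ann. Statist.* 40.

Lasserre, J. B. (2001). Global optimization with polynomials and the problem of moments. *SIAM J. Optim.* 11.

Parrilo, P. A. (2000). *Structured Semidefinite Programs and Semialgebraic Geometry Methods in Robustness and Optimization*. PhD thesis, Caltech.

Raghavendra, P., Rao, S. and Schramm, T. (2017). Strongly refuting random CSPs below the spectral threshold. *STOC*.

Wein, A. S. (2025). Computational complexity of statistics: new insights from low-degree polynomials. arXiv:2506.10748.

Wein, A. S., El Alaoui, A. and Moore, C. (2019). The Kikuchi hierarchy and tensor PCA. *FOCS*.

## Appendix A: Proofs

### A.1 Proofs of main theorems

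The lemmas are stated and proved in Section A.2. Proposition 1 uses only Lemma 1.

**Proof of Proposition 1.** Stack $u$ and $z$ into one multilinear map $y$ with values in $\mathbb R^N$. For an $N\times N$ matrix $A$, let $\nu(A)$ be the least nonnegative number such that $[y^\top Ay]_\ell\le\nu(A)[\|y\|^2]_\ell$ for all pseudo-expectations. By Lemma 1, $\nu$ is a seminorm. Applying that lemma to the sum of squares $y^\top Ay+\|A\|\|y\|^2$ gives $\nu(A)\le3\|A\|$.

Let $\xi$ be the value of $\nu$ at the matrix with $G$ in one off-diagonal block and zeros elsewhere. Gaussian concentration gives $(\mathbb E\xi^D)^{1/D}\le\mathbb E\xi+C\sqrt D$. By Jensen's inequality, filling the other blocks with independent Gaussians can only increase the mean. It therefore suffices to prove $\mathbb E\nu(G)\le C\sqrt D$ for an $N\times N$ standard Gaussian matrix $G$.

Put $p_k=2rd_k$, $H_j=\prod_k\binom{p_k+j}{j}$ and $\mu=\prod_k(1+p_k/\ell)$. For $1\le j\le\ell$,

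$$H_j\ge\mu H_{j-1},\qquad H_jH_{\ell-j}\le2^{K\ell}H_\ell,\qquad H_\ell\le(e^K\mu)^\ell,\qquad \ell\mu\le CD.\tag{9}$$

Let $U_j$ be the span of all $y(\vartheta)^{\otimes j}$, and let $P_j$ be its projector. The coordinates of $y^{\otimes j}$ have degree $j$ in each block, so $\dim U_j\le H_j$. Finally, put $n=\lceil1+\log\mu\rceil$ and $q=n\ell$. Then $H_\ell^{1/n}\le e^{K\ell}$ and $\mu\ge e^{n-2}$.

*Step 1: reduction to a spectral norm.* Let $\mathrm{He}_\ell$ be the monic Hermite polynomial. Its roots lie in $[-2\sqrt\ell,2\sqrt\ell]$. Treating $|t|\ge4\sqrt\ell$ and $|t|<4\sqrt\ell$ separately gives

$$t^\ell\le2^\ell\mathrm{He}_\ell(t)+(16\sqrt\ell)^\ell\qquad(t\in\mathbb R).$$

Let $:\!G^{\otimes\ell}\!:$ be obtained from $G^{\otimes\ell}$ by replacing each product of entries with the Wick product. Put $Y=P_\ell:\!G^{\otimes\ell}\!:P_\ell$. Since $y^\top Gy$ has standard deviation $\|y\|^2$,

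$$\|y\|^{2\ell}\,\mathrm{He}_\ell\big(y^\top Gy/\|y\|^2\big)=\langle y^{\otimes\ell},Yy^{\otimes\ell}\rangle$$

as polynomials in $\vartheta$. The pseudo-expectation of the right side is at most $\|Y\|\tilde{\mathbb E}\|y\|^{2\ell}$. A nonnegative binary form is a sum of squares, so the homogenized Hermite inequality is preserved by $\tilde{\mathbb E}$. Hence

$$\nu(G)\le2\|Y\|^{1/\ell}+16\sqrt\ell .$$

It remains to show that $\mathbb E\|Y\|\le(C\sqrt D)^\ell$.

*Step 2: a deterministic bound.* Let $0\le k\le\ell$. For $\mathbf j\in\{1,\dots,N\}^k$, let $C_{\mathbf j}:U_\ell\to(\mathbb R^N)^{\otimes(\ell-k)}$ contract $k$ indices with the basis tensor $e_{\mathbf j}$. Elements of $U_\ell$ are symmetric, so the choice and order of the indices do not matter.

Consider $U_\ell\otimes(\mathbb R^N)^{\otimes q}$, and call its last $q$ factors slots. For a set $J$ of $k$ slots define

$$\Xi_J=\sum_{\mathbf j,\mathbf j'}C_{\mathbf j}^\top C_{\mathbf j'}\otimes(e_{\mathbf j}e_{\mathbf j'}^\top)_J\succeq0,$$

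acting as the identity on the other slots. These operators have two properties.

- The partial trace of $\Xi_J$ over the slots in $J\setminus J'$ is $\Xi_{J'}$, for $J'\subset J$.
- We have $\|\Xi_J\|=\|\sum_{\mathbf j}C_{\mathbf j}C_{\mathbf j}^\top\|\le H_k$. Indeed, this sum is the partial trace of $P_\ell$ over $k$ indices, and $P_\ell\preceq P_k\otimes I$.

We claim that

$$\Big\|\sum_{|J|=k}\Xi_J\Big\|\le C^\ell H_k.\tag{10}$$

Expand the $n$th power of the sum and fix one term $\Xi_{J_n}\cdots\Xi_{J_1}$. Regard $W_i=\Xi_{J_i}\cdots\Xi_{J_1}$ as an operator on $U_\ell$ and the slots in $J_1\cup\dots\cup J_i$ only. This does not change its spectral norm, and $\|W_0\|_F^2\le H_\ell$.

Suppose $J_{i+1}$ contains $j$ slots not used before. Since $\Xi_{J_{i+1}}^2\preceq H_k\Xi_{J_{i+1}}$, taking the partial trace over these slots gives

$$\|W_{i+1}\|_F^2\le H_kH_{k-j}\|W_i\|_F^2\le H_k^2\mu^{-j}\|W_i\|_F^2 .$$

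A term that uses $m$ slots in total therefore has norm at most $H_\ell^{1/2}H_k^n\mu^{-m/2}$. There are at most $2^q$ choices for the set of slots used, and at most $\binom mk^n$ terms for each choice. Thus

$$\Big\|\sum_{|J|=k}\Xi_J\Big\|\le H_\ell^{1/(2n)}\,2^\ell H_k\max_{m\le q}\binom mk\mu^{-m/(2n)}.$$

Finally, $\binom mk\mu^{-m/(2n)}\le\frac{m^k}{k!}e^{-m/2}e^{m/n}\le2^ke^\ell$. This proves (10).

*Step 3: moments of $Y$.* We use three standard facts about Gaussian polynomials (Janson, 1997). Let $\partial_a$ be the derivative in the entry $G_a$, where $a=(i,j)$, and let $\partial_a^*$ be its adjoint in $L^2$.

- The homogeneous chaos of degree $s$ is isometric to the symmetric tensors in $(\mathbb R^N\otimes\mathbb R^N)^{\otimes s}$.
- Under this isometry, $\partial_a$ is $\sqrt s$ times contraction of one factor with $e_a$.
- Multiplication by $:\!G_{a_1}\cdots G_{a_\ell}\!:$ equals $\sum_{I\subset\{1,\dots,\ell\}}\prod_{m\in I}\partial^*_{a_m}\prod_{m\notin I}\partial_{a_m}$.

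For $m\le\ell$ put $\mathsf d_m=\sum_{i,j}(e_ie_j^\top)_m\partial_{ij}$ and $\mathsf d'_m=\sum_{i,j}(e_je_i^\top)_m\partial_{ij}$, where the matrices act on the $m$th tensor index. Let $\mathsf d_I$ and $\mathsf d'_I$ be the products over $m\in I$. For $U_\ell$-valued polynomials $\psi,\psi'$ in $G$,

$$\mathbb E\langle\psi',Y\psi\rangle=\sum_I\mathbb E\langle\mathsf d'_I\psi',\mathsf d_{I^c}\psi\rangle .$$

Let $|I|=k$, and let $\psi$ lie in the chaos of degree $s$ with $k\le s\le q$. Take the $s$ column indices of its tensor as slots. By symmetry,

$$\|\mathsf d_I\psi\|_{L^2}^2=\frac{s!}{(s-k)!}\langle\psi,\Xi_{\{1,\dots,k\}}\psi\rangle=k!\sum_{J\subset\{1,\dots,s\},\,|J|=k}\langle\psi,\Xi_J\psi\rangle\le k!\,C^\ell H_k\|\psi\|_{L^2}^2 .$$

For $s<k$ the left side vanishes. Different chaoses have orthogonal images, so the bound holds for all $\psi$ of degree at most $q$. It holds for $\mathsf d_I'$ as well, with the row indices as slots. By (9), for $\psi,\psi'$ of degree at most $q$,

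$$|\mathbb E\langle\psi',Y\psi\rangle|\le\Lambda\|\psi\|_{L^2}\|\psi'\|_{L^2},\qquad \Lambda=C^\ell\sqrt{\ell!\,H_\ell}\le(C'\sqrt D)^\ell .$$

Consequently, multiplication by $Y$ or $Y^\top$ increases the $L^2$ norm of a polynomial of degree at most $q-\ell$ by a factor of at most $\Lambda$. Apply $Y$ and $Y^\top$ alternately, $n$ times in all, to each vector of an orthonormal basis of $U_\ell$. This gives $\mathbb E\operatorname{tr}(Y^\top Y)^n\le H_\ell\Lambda^{2n}$. Hence $\mathbb E\|Y\|\le e^{K\ell/2}\Lambda$, as required. ∎

**Proof of Theorem 1.** Put $\epsilon=\sqrt{D/T}$. Since $\mathcal L\le r$, we may assume that $\epsilon$ is below a small constant. Write $X=FM^\top+E\Sigma^{1/2}$ with $E$ standard Gaussian. The matrix $\widehat M=X^\top F/T$ satisfies $\widehat M\widehat M^\top\preceq\widehat\Gamma_0$.

Fix $\gamma_0\ge\epsilon$. Apply Lemma 2 with $v=M^\top b$ and $z=\Sigma^{1/2}b$, where $b$ is given by (6), for the three choices

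$$S'=I,\qquad S'=S,\qquad S'=F(R-\rho I)F^\top/T .$$

For the third, $X^\top S'X/T=\widehat M(R-\rho I)\widehat M^\top$ and $|\operatorname{tr}S'|/T\le r\epsilon$. With probability at least $1-6e^{-D}$, the three matrices in Lemma 3 are therefore controlled with $\gamma=C_1\gamma_0$ and $\eta=C_1\epsilon^2/\gamma_0$, where $C_1\ge1$.

Choose $\gamma_0=\min\{c_0/C_1,\ \epsilon\sqrt{r/\mathcal L^*}\}$, with $c_0$ from Lemma 3. For small $\epsilon$ we have $\gamma_0\ge\epsilon$, $\gamma\le c_0$ and $1/T\le\eta\le c_0$. Lemma 3 gives

$$\mathcal L(\widehat B)\le\mathcal L^*+C\epsilon\sqrt{\mathcal L^*}+C\epsilon^2,$$

which implies (7). ∎

**Proof of Theorem 2.** Let $\epsilon$ be the expression in parentheses in (8). We may assume it is below a small constant. Write $P=UU^\top$ with $U^\top U=I_r$, and put

$$Q=I-P,\qquad W=\Psi^{-1/2}(\widehat\Gamma_h-\Gamma_h)\Psi^{-1/2}.$$

For a multilinear map $y$, apply Lemma 2 with $v=M^\top\Psi^{-1/2}y$, $z=\Sigma^{1/2}\Psi^{-1/2}y$, $S'=S$ and $\gamma_0=\sqrt{\lambda D/T}$. Since $D/T\le\lambda\epsilon^2$, with probability at least $1-2e^{-D}$,

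$$[y^\top Wy]_\ell\le C\lambda\epsilon\,[\|y\|^2]_\ell .\tag{11}$$

We use (11) for $y=u:=\Psi^{-1/2}b$ and for $y_\pm=\tau^{-1}(P+Q/2)u\pm\tau Qu$, where $\tau\ge1$ is chosen below.

Every vector in the range of $P$ is a value of $u$. Point evaluations in (11) thus give $\|PWP\|\le C\lambda\epsilon$. Therefore

$$R'=U^\top\Psi^{-1/2}\widehat\Gamma_h\Psi^{-1/2}U/(2\kappa\lambda)$$

has its eigenvalues in $[\rho/(4\kappa),1]$. Moreover, $u^\top(W-PWP)u=\frac12(y_+^\top Wy_+-y_-^\top Wy_-)$, so for some $C_2\ge1$,

$$\frac{[u^\top(W-PWP)u]_\ell}{2\kappa\lambda}\le C_2\epsilon\,\big[\tau^{-2}\|Pu\|^2+\tau^2\|Qu\|^2\big]_\ell .$$

Choose $\tau^2=c_0/(C_2\epsilon)$, where $c_0$ is the constant of Lemma 3 for the lower bound $\rho/(4\kappa)$.

Dividing $A_1$ and the tolerance by $2\kappa\lambda$ leaves the algorithm unchanged, and the new tolerance is at most $\epsilon^2$. Apply Lemma 3 with $\Psi^{-1/2}U$ in the role of both $M$ and $\widehat M$, with $\Psi^{-1/2}Q\Psi^{-1/2}$ in the role of $\Sigma$, and with $R'$ in the role of $R$. Then $\Delta_0=\Delta_2=0$, and $\Delta_1$ is controlled with $\gamma=c_0$ and $\eta=C_2^2\epsilon^2/c_0$.

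The corresponding loss of $\widehat B$ is $\operatorname{tr}\{R'U^\top(I-\widehat P)U\}$, and the loss of $(a_1,\dots,a_r)$ is zero. Hence $\|\widehat P-P\|_F^2\le2\|(I-\widehat P)U\|_F^2\le C\epsilon^2$. ∎

**Proof of Theorem 3.** The covariance matrix $\Lambda_T$ of $f=(f_1,\dots,f_T)$ has its eigenvalues in $[1/3,3]$. Let $\mathbf e$ be the first coordinate vector of $\mathbb R^d$, which is a rank-one tensor. Let $G$ be a $T\times N$ standard Gaussian matrix with rows $g_t^\top$.

*(i)* Given $\Phi$, run the estimator on $x_t=f_t\mathbf e+\Phi^\top g_t$. This is model (1) with $\Sigma=\Phi^\top\Phi$. The test computes

$$1-\operatorname{corr}^2(\widehat b^\top x,f)=\frac{\|\Phi\widehat b\|^2}{(\mathbf e^\top\widehat b)^2+\|\Phi\widehat b\|^2},$$

read as $1$ when $\mathbf e^\top\widehat b=0$. It decides for $H_1$ if this is at most $c\min(1,N/T)$. Under $H_1$ the filter $\beta$ recovers $f_t$ without error, so the test is correct with probability at least $0.9$.

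Under $H_0$, condition on $G$, the data and the last $d-1$ columns of $\Phi$. The first column is then Gaussian with precision matrix $I+G^\top\Lambda_T^{-1}G\preceq(1+3\|G\|^2)I$. By Anderson's inequality, $\|\Phi\widehat b\|^2$ stochastically dominates $(\mathbf e^\top\widehat b)^2\chi_N^2/(1+3\|G\|^2)$. For large $N$, with probability at least $0.9$ we have $\chi_N^2\ge N/2$ and $\|G\|^2\le8(N+T)$. The statistic is then at least $\min(1,N/T)/102$.

*(ii)* Let $s$ be the error bound in (ii). Draw $u$ uniformly from the unit sphere of $\mathbb R^N$, and draw independent $g_t'\sim N(0,I_d)$. Put

$$\Phi'=\Phi+0.01\,u\mathbf e^\top,\qquad y_t=\sqrt\lambda f_tu+g_t,\qquad \Sigma=(\Phi'^\top\Phi'+\tau^2I)^{-1}.$$

Run the estimator on $\Sigma$ and $x_t=\Sigma(\Phi'^\top y_t+\tau g_t')$, and call its output $\widehat a$. Decide for $H_1$ if $\sin\angle(\Phi'\widehat a,u)\le2s$.

Under $H_1$, put $w=100\sqrt\lambda/(\mathbf e^\top\beta)$, so that $w\Phi'\beta=\sqrt\lambda u$. Replacing $g_t'$ by $g_t'+\tau wf_t\beta$ would give exactly $x_t=wf_t\beta+N(0,\Sigma)$, with signal strength $\lambda+\tau^2w^2$. The replacement costs at most $\tau|w|\|f\|/2$ in total variation.

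With probability at least $0.99$, $|w|\le C\sqrt{\lambda d}$ and $\|f\|\le C\sqrt T$. Choose $\tau$ so small that, on this event, the cost is at most $0.01$ and $\tau|w|\le s\sqrt\lambda$. The estimator's error is the sine of the angle between $(\Phi'\widehat a,\tau\widehat a)$ and $(\sqrt\lambda u,\tau w\beta)$. If it is at most $s$, the test decides for $H_1$. The test is thus correct with probability at least $0.88$.

Under $H_0$, the pair $(\Phi',u)$ is within total variation $0.005$ of an independent pair. Up to that error, $\Phi'\widehat a$ is a randomized estimator of $u$ from $y_1,\dots,y_T$ alone. The Kullback–Leibler divergence between the laws of these data for $u$ and $u'$ is

$$\tfrac12\operatorname{tr}\{\lambda^2\Lambda_T^2(I+\lambda\Lambda_T)^{-1}\}\sin^2\angle(u,u')\le\frac{9T\lambda^2}{2(1+\lambda)}\sin^2\angle(u,u').$$

For small $s$ there are $e^{c'N}$ unit vectors with pairwise sines between $5s$ and $Cs$, where $c'$ and $C$ are absolute. A uniform $u$ can be generated by rotating this set at random and selecting one element. Reveal the rotation. The pairwise divergences are at most $C'c^2N$. For small $c$ and large $N$, Fano's inequality shows that the sine exceeds $2s$ with probability at least $0.9$. ∎

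**Proof of Proposition 2.** For $0<a<1$, let $L_\beta$ be the likelihood ratio with respect to $H_0$ when the rows have covariance $I-a\beta\beta^\top$. A Gaussian integral gives

$$\mathbb E_0L_\beta L_{\beta'}=(1-a^2\langle\beta,\beta'\rangle^2)^{-N/2}.$$

The Hermite component of $L_\beta$ of degree $2j$ is proportional to $a^j$, and the odd components vanish. Hence the component of degree $2j$ of $\mathbb E_\beta L_\beta$ has squared norm $a^{2j}t_j$, where

$$t_j=\binom{N/2+j-1}{j}\mathbb E\langle\beta,\beta'\rangle^{2j},\qquad \frac{t_j}{t_{j-1}}=\frac{N+2j-2}{2j}\prod_{k=1}^K\frac{2j-1}{d_k+2j-2}.$$

The ratio is at most $2^{K-1}(N+2j)/D_j$. Since $D_j$ is nonincreasing for $j\le d_{\min}$, the ratio is at most $\delta/2$ for $j\le\ell$ under the condition of (i). Thus $\sum_{j=1}^\ell t_j\le\delta$. Part (i) follows from the Cauchy–Schwarz inequality on letting $a\to1$.

The ratio is also at most $(N+2j-2)/(d_{\max}+2j-2)$ for every $j$. Gauss's hypergeometric sum gives $\sum_{j\ge1}t_j\le N/(d_{\max}-N-2)\le\delta$ under the condition of (ii). This bounds the $\chi^2$ divergence for every $a<1$. Part (ii) follows because total variation is lower semicontinuous under weak convergence. ∎

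### A.2 Technical Lemmas

**Lemma 1.** *Fix a pseudo-expectation, and let $u,v$ be polynomials of degree at most $2K$.*

*(a) The function $[\cdot]_\ell$ is a seminorm, and $(\tilde{\mathbb E}u)^2\le\tilde{\mathbb E}u^2\le[u]_\ell^2$.*

*(b) Suppose $u$ is a sum of squares and $\tilde{\mathbb E}\{s^2(v-u)\}\ge0$ whenever $\deg s\le K(\ell-1)$. Then $[u]_\ell\le[v]_\ell$. This applies in particular when $u$ and $v-u$ are sums of squares.*

*Proof.* The second derivative of $t\mapsto\tilde{\mathbb E}(u+tv)^\ell$ is $\ell(\ell-1)\tilde{\mathbb E}\{v^2(u+tv)^{\ell-2}\}\ge0$. So $u\mapsto\tilde{\mathbb E}u^\ell$ is convex, nonnegative and homogeneous of even degree $\ell$. Its $\ell$th root is therefore a seminorm.

With $m=\tilde{\mathbb E}u^2$, the polynomial $t^\ell-m^{\ell/2}-\frac\ell2m^{\ell/2-1}(t^2-m)$ is nonnegative, hence a sum of squares. Substituting $t=u$ gives $m\le[u]_\ell^2$. The remaining inequality in (a) is $\tilde{\mathbb E}(u-\tilde{\mathbb E}u)^2\ge0$.

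For (b), expand $v^\ell=\sum_j\binom\ell ju^{\ell-j}(v-u)^j$. Each term is a sum of squares, or $v-u$ times a sum of squares of polynomials of degree at most $K(\ell-1)$. Each therefore has nonnegative pseudo-expectation, and the term $j=0$ is $u^\ell$. ∎

**Lemma 2.** *Let $v$ and $z$ be multilinear maps into $\mathbb R^r$ and $\mathbb R^d$. Let $F^\top F=TI_r$, let $S'$ be symmetric with $\|S'\|\le1$, and let $\gamma_0>0$. For a $T\times d$ standard Gaussian matrix $E$, put*

$$\varphi=\frac1T\Big\{(Fv+Ez)^\top S'(Fv+Ez)-v^\top F^\top S'Fv-\operatorname{tr}(S')\|z\|^2\Big\}.$$

*With probability at least $1-2e^{-D}$, every pseudo-expectation satisfies*

$$[\varphi]_\ell\le C\left[\frac{D}{\gamma_0T}\|v\|^2+\Big(\gamma_0+\sqrt{\frac DT}+\frac DT\Big)\|z\|^2\right]_\ell .$$

*Proof.* The part of $T\varphi$ that is linear in $E$ is $2(S'Fv)^\top Ez$. Apply Proposition 1 to the maps $\tau^{-1/2}S'Fv$ and $\tau^{1/2}z$ with $\tau=\gamma_0T/\sqrt D$. By Markov's inequality for the $D$th moment, this part obeys the stated bound with probability at least $1-e^{-D}$.

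For the quadratic part, let $\nu$ be the seminorm from the proof of Proposition 1 for the map $z$, and put

$$Z_{S'}=\nu\big(E^\top S'E-\operatorname{tr}(S')I\big).$$

Let $E'$ be an independent copy of $E$. Rotating the pair $(E,E')$ shows that $E^\top S'E-E'^\top S'E'$ has the law of $E^\top S'E'+E'^\top S'E$. Jensen's inequality then gives

$$\|Z_{S'}\|_{L^D}\le2\|\nu(E^\top S'E')\|_{L^D}.$$

Condition on $E$. The map $u=S'Ez/\sqrt{T+Z_I}$ is multilinear, and Lemma 1 gives $[\|u\|^2]_\ell\le[\|z\|^2]_\ell$. Proposition 1 holds for arbitrary maps, so it applies to $u^\top E'z$. It yields $\nu(E^\top S'E')\le2\xi\sqrt{T+Z_I}$, where $\xi$ has conditional $L^D$ norm at most $C\sqrt D$. Therefore

$$\|Z_{S'}\|_{L^D}\le C\sqrt{D\,(T+\|Z_I\|_{L^D})}.$$

Taking $S'=I$ and solving gives $\|Z_I\|_{L^D}\le C(\sqrt{DT}+D)$. The same bound follows for $Z_{S'}$. Markov's inequality and Lemma 1 complete the proof. ∎

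The last lemma is deterministic. Let $M\in\mathbb R^{d\times r}$ have rank $r$, let $\Sigma\succeq0$, and let $\rho I\preceq R\preceq I$. Define $\Gamma_0,\Gamma_h,\mathcal L$ and $\mathcal L^*$ from these matrices as in Section 2. Given $\gamma,\eta>0$, put $\Omega=\gamma\Sigma+\eta MM^\top$. Call a symmetric matrix $\Delta$ *controlled* if $[b^\top\Delta b]_\ell\le[b^\top\Omega b]_\ell$ for every pseudo-expectation, where $b$ is given by (6).

**Lemma 3.** *Suppose $\widehat M\widehat M^\top\preceq A_0$ and the matrices*

$$\Delta_0=A_0-\Gamma_0,\qquad\Delta_1=A_1-\Gamma_h,\qquad\Delta_2=\widehat M(R-\rho I)\widehat M^\top-M(R-\rho I)M^\top$$

*are controlled. There is $c_0=c_0(r,\rho)\in(0,1]$ such that, if $\gamma,\eta\le c_0$ and Algorithm 1 is run with tolerance at most $\eta$, then*

$$\mathcal L(\widehat B)\le(1+C\gamma)\mathcal L^*+C\eta .$$

*Proof. Step 1: consequences of control.* Take any pseudo-expectation in $\theta$, and put $\Pi=\tilde{\mathbb E}BB^\top$ and $\omega=[\operatorname{tr}B^\top\Omega B]_\ell$. We claim that every controlled $\Delta$ satisfies

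$$[\operatorname{tr}B^\top\Delta B]_\ell\le r\omega,\qquad\|\Pi^{1/2}\Delta\Pi^{1/2}\|_F\le2r\omega.\tag{12}$$

Each column of $B(\theta)$ arises from (6) by a linear substitution, and such substitutions map pseudo-expectations to pseudo-expectations. This gives the first bound.

For the second, use $\tilde{\mathbb E}\otimes\tilde{\mathbb E}$ on two sets of variables $\theta,\theta'$. It is a pseudo-expectation, because its moment matrix is a principal submatrix of a Kronecker product of positive semidefinite matrices. The tensors $b_i(\theta)\pm b_j(\theta')$ also arise from (6) by linear substitutions. Polarization and Lemma 1 give $[b_i(\theta)^\top\Delta b_j(\theta')]_\ell\le2\omega$. The claim follows from

$$\|\Pi^{1/2}\Delta\Pi^{1/2}\|_F^2=\sum_{i,j}(\tilde{\mathbb E}\otimes\tilde{\mathbb E})\{b_i(\theta)^\top\Delta b_j(\theta')\}^2 .$$

*Step 2: the value of the program.* Take any $r$ rank-one filters. Rank-one tensors span $\mathbb R^d$ and $\Gamma_0$ has rank at least $r$. We may therefore replace redundant filters, without increasing the loss, so that their Gram matrix under $\Gamma_0$ is invertible. Taking linear combinations gives $B_*=B(\theta_*)$ with $B_*^\top\Gamma_0B_*=I$.

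Put $L_*=\mathcal L(B_*)$ and $\zeta=\gamma L_*+\eta\le(r+1)c_0$. The square matrix $Z=M^\top B_*$ is a contraction, so

$$L_*=\operatorname{tr}R(I-ZZ^\top)\ge\rho(r-\|Z\|_F^2)=\rho\operatorname{tr}B_*^\top\Sigma B_* .$$

Thus $\operatorname{tr}B_*^\top\Omega B_*\le C\zeta$. Applying (12) to evaluation at $\theta_*$ gives $\|B_*^\top\Delta_jB_*\|_F\le C\zeta$. For small $c_0$, the matrix $B_*(B_*^\top A_0B_*)^{-1/2}$ is feasible in (4), with value at least $\operatorname{tr}R-L_*-C\zeta$. Hence the algorithm finds

$$\alpha\ge\operatorname{tr}R-L_*-C_3\zeta.\tag{13}$$

*Step 3: the noise passed by the pseudo-solution.* From now on $\tilde{\mathbb E}$ is the functional found by the algorithm. For polynomials, write $u\preccurlyeq v$ if $\tilde{\mathbb E}\{s^2(v-u)\}\ge0$ whenever $\deg s\le K(\ell-1)$. With $Y=A_0^{1/2}B$, every fixed vector $w$ satisfies

$$\|w\|^2-\|Y^\top w\|^2=\|w-YY^\top w\|^2-w^\top Y(Y^\top Y-I)Y^\top w .$$

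By (5), $\|Y^\top w\|^2\preccurlyeq\|w\|^2$. Since $\widehat M$ equals $A_0^{1/2}$ times a contraction, it follows that

$$A_0^{1/2}\Pi A_0^{1/2}\preceq I,\qquad \operatorname{tr}B^\top\widehat M(R-\rho I)\widehat M^\top B\preccurlyeq\operatorname{tr}R-r\rho.\tag{14}$$

Put $\Delta=\Delta_1-\Delta_2-\rho\Delta_0$. Then $\rho\Sigma=\Delta-A_1+\widehat M(R-\rho I)\widehat M^\top+\rho A_0$. Combining (5), (13) and (14),

$$\rho\operatorname{tr}B^\top\Sigma B\preccurlyeq L_*+C_3\zeta+\operatorname{tr}B^\top\Delta B .$$

Also, (5) gives $[\operatorname{tr}B^\top A_0B-r]_\ell=0$. By Lemma 1 and (12),

$$\rho\,[\operatorname{tr}B^\top\Sigma B]_\ell\le L_*+C_3\zeta+3r\omega,\qquad[\operatorname{tr}B^\top\Gamma_0B]_\ell\le r+r\omega .$$

Since $\omega\le\gamma[\operatorname{tr}B^\top\Sigma B]_\ell+\eta[\operatorname{tr}B^\top\Gamma_0B]_\ell$, we obtain $\omega\le C\zeta$ when $c_0$ is small.

*Step 4: rounding.* By (12) and (14), $\widehat B^\top\Gamma_0\widehat B\preceq(1+C\zeta)I$. The matrix $\Pi^{1/2}\Gamma_h\Pi^{1/2}$ is positive semidefinite, has rank at most $r$, and is within $C\zeta$ of $\Pi^{1/2}A_1\Pi^{1/2}$ in spectral norm. By the choice of $V$ and the first bound in (12),

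$$\operatorname{tr}\widehat B^\top\Gamma_h\widehat B\ge\operatorname{tr}\Gamma_h\Pi-C\zeta\ge\operatorname{tr}A_1\Pi-C'\zeta\ge\alpha-C'\zeta .$$

Because $0\preceq\Gamma_h\preceq\Gamma_0$, formula (3) and inequality (13) now give

$$\mathcal L(\widehat B)\le\operatorname{tr}R-\frac{\operatorname{tr}\widehat B^\top\Gamma_h\widehat B}{1+C\zeta}\le L_*+C''\zeta .$$

Letting $L_*$ decrease to $\mathcal L^*$ completes the proof. ∎
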